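# The Exact Cost of Excluding the Origin in Finding Minimum Norm Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex subset $C$ of a Hilbert space. The methods of Browder and Halpern converge to the fixed point nearest to any anchor in $C$, so one run yields the minimum norm fixed point if $0\in C$. We determine what $N$ exact runs with anchors in $C$ can achieve if $0\notin C$. An explicit method has error at most $d(0,C)/\sqrt{\Gamma_N}$, where $\Gamma_N\sim 2N^2$ is given by a scalar recursion. If $C$ is a half-space and the dimension is at least $2N+3$, no deterministic method has a smaller worst-case error. This holds even when $T$ is a metric projection, so that a run is a single evaluation of $T$. On the same class, the iteration of Yang, Liou, and Yao has worst-case error at least a constant times $d(0,C)/\sqrt N$, for every choice of its parameters.

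## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $T:C\to C$ satisfies

$$\|Tx-Ty\|\le\|x-y\|,\quad x,y\in C.\tag{1.1}$$

We assume that its fixed point set $\operatorname{Fix}(T)$ is nonempty, and we seek

$$x^\dagger=P_{\operatorname{Fix}(T)}0,\tag{1.2}$$

the fixed point of minimum norm. Constrained least squares is the standard example.

Two classical schemes are relevant. For an anchor $u\in C$, Browder's curve $x_t=tu+(1-t)Tx_t$ [1] converges strongly, as $t\to0^+$, to

$$Qu:=P_{\operatorname{Fix}(T)}u.\tag{1.3}$$

Halpern's iteration $x_{n+1}=t_nu+(1-t_n)Tx_n$ has the same limit for suitable $t_n$ [2, 3]. If $0\in C$, then $x^\dagger=Q0$. If $0\notin C$, the origin is not an admissible anchor. To get around this, Yang, Liou, and Yao [4] introduced the schemes

$$x_t=\beta Tx_t+(1-\beta)P_C[(1-t)x_t],\tag{1.4}$$

$$x_{n+1}=\beta Tx_n+(1-\beta)P_C[(1-\alpha_n)x_n],\tag{1.5}$$

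and proved that both converge strongly to $x^\dagger$, under the usual conditions on $\alpha_n$. Other placements of the projection appear in [5, 6].

These theorems suggest that the exclusion of the origin is harmless. We show that it has a cost, which no method avoids, and we compute that cost. For general $T$ there is no uniform rate of convergence to $x^\dagger$ even when $0\in C$ (see [7] for computability aspects). To separate the two difficulties, we let a method evaluate $Q$ exactly, but only at points of $C$. One such evaluation is a complete run of Browder's or Halpern's method. When $T$ is a metric projection, it is just one evaluation of $T$.

Define $\Gamma_0=0$ and

$$\tau_n=\frac{3+\sqrt{1+8\Gamma_{n-1}}}{4},\qquad \Gamma_n=\frac{4\tau_n^3}{2\tau_n-1},\quad n\ge1.\tag{1.6}$$

Thus $\Gamma_1=4$, $\Gamma_2\approx12.39$, and $\Gamma_n\sim2n^2$. Our main result is that, for a half-space $C$ in dimension at least $2N+3$, the least worst-case error of a deterministic method with $N$ evaluations is exactly

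$$\frac{d(0,C)}{\sqrt{\Gamma_N}}\sim\frac{d(0,C)}{\sqrt2\,N}.\tag{1.7}$$

The upper bound holds for every $C$ and $T$. It is attained by one method for all $N$ simultaneously, and it does not involve $\|x^\dagger\|$. In infinite dimensions the lower bound also holds for randomized and parallel methods. In contrast, (1.5) cannot have a worst-case error of smaller order than $d(0,C)/\sqrt N$, even for metric projections in the plane.

We now describe the closest earlier work. The exact complexity of reducing the residual $\|x-Tx\|$ is known [8, 9], but the residual says nothing about which fixed point is approached. Under linear regularity, rates of order $n^{-1/2}$ in norm for Halpern-type projection methods are proved in [10]. Accelerated Dykstra methods [11] are faster, but they do not restrict the points at which a projection is evaluated. An error of order $\|x^\dagger\|/N$ can be obtained in our setting from Nesterov's excessive gap technique [12], so the exponent in our upper bound is not new. The contributions here are the dependence on $d(0,C)$ alone, the exact constant, and the lower bound. We know of no earlier lower bound for this problem.

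The proofs use ideas from exact complexity theory in smooth minimization. Our method is modeled on the optimized gradient methods of [13, 14], and the position of the projection in it is borrowed from their composite version [15]. The lower bound uses the resisting oracle of [16]. It is in the spirit of the exact bounds of [17] and of the bounds for proximal oracles in [18].

## 2. Preliminaries

For a nonempty closed convex set $D$, the projection $p=P_Dx$ is the point of $D$ such that

$$\langle x-p,y-p\rangle\le0,\quad y\in D.\tag{2.1}$$

If $D$ is defined by finitely many inequalities $\langle a_i,y\rangle\ge\beta_i$, Farkas' lemma shows that $p-x$ is a nonnegative combination of the $a_i$. The set $\operatorname{Fix}(T)$ is closed and convex. Every nonempty closed convex $F\subset C$ is the fixed point set of $T=P_F|_C$, and for this mapping $Q=T$.

A *call* at $q\in C$ returns $Tq$ and $Qq$. A *deterministic method with $N$ calls* knows $C$, chooses $q_1,\dots,q_N\in C$ one at a time using the earlier answers, and outputs a point $\hat x\in H$. Its computations are otherwise unrestricted. In a *randomized* method, the choices and the output are measurable functions of the earlier answers and a random seed.

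**Lemma 2.1.** *The sequences (1.6) satisfy $\tau_1=1$ and, for $n\ge1$:*

(i) $\Gamma_{n-1}=(\tau_n-1)(2\tau_n-1)$;

(ii) $\Gamma_n=\Gamma_{n-1}/\lambda_n^2+1/(\lambda_n(1-\lambda_n))$, *where* $\lambda_n=1-1/(2\tau_n)$;

(iii) $n\le\tau_n\le n+(1+\log n)/4$ *and* $2n^2<\Gamma_n=2n^2+O(n\log n)$.

*Proof.* Part (i) restates the definition of $\tau_n$. By (i), the right side of (ii) is

$$\frac{4\tau_n^2(\tau_n-1)}{2\tau_n-1}+\frac{4\tau_n^2}{2\tau_n-1}=\Gamma_n.$$

For (iii), put $\psi(t)=t(2t+1)$. Then

$$\psi(\tau_{n+1}-1)=\Gamma_n=\psi(\tau_n)+\frac{\tau_n}{2\tau_n-1},$$

and the last fraction lies in $(0,1]$. Since $\psi'(t)>4t$, we get $1<\tau_{n+1}-\tau_n\le1+1/(4\tau_n)$. The assertions follow by summation. □

We write

$$c=P_C0,\qquad \rho=\|c\|=d(0,C),\qquad \bar z=z-x^\dagger.$$

## 3. Main Results

We begin with the method. Put $\delta_n=1/\tau_n$, $\sigma_n=1-\delta_n$, and $r_n=\sigma_{n+1}^2\delta_n/\delta_{n+1}$. Starting from $\ell_1=1$, define

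$$\eta_n=\frac{\sigma_{n+1}\ell_n-\delta_{n+1}+r_n\delta_n}{2\sigma_{n+1}+r_n},\qquad \ell_{n+1}=\sigma_{n+1}(\ell_n-2\eta_n).\tag{3.1}$$

The number $\eta_n$ is chosen so that also

$$\ell_{n+1}=\delta_{n+1}-r_n(\delta_n-\eta_n).\tag{3.2}$$

**Theorem 3.1.** *Let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Set $u_0=w_0=c$ and, for $n\ge1$,*

$$\begin{aligned}
q_n&=\sigma_n^2w_{n-1}+2\sigma_n\delta_nu_{n-1}+\delta_n^2c,\\
v_n&=\sigma_nu_{n-1}+\tau_n(Qq_n-q_n),\\
u_n&=P_C(v_n+\eta_nc),\\
w_n&=\sigma_n^2w_{n-1}+\sigma_n\delta_nu_{n-1}+\delta_nu_n,\\
x_n&=P_C\big(v_n+\tfrac12\ell_nc\big).
\end{aligned}\tag{3.3}$$

*Then every $q_n$ belongs to $C$, and*

$$\|x_n-x^\dagger\|\le\frac{d(0,C)}{\sqrt{\Gamma_n}}\le\frac{d(0,C)}{\sqrt2\,n},\quad n\ge1.\tag{3.4}$$

*Proof.* By induction, $q_n$ and $w_n$ are convex combinations of points of $C$. Put $p_n=Qq_n$ and $p_0=x^\dagger$. By (2.1),

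$$D_n:=\langle x^\dagger,\bar p_n\rangle\ge0.$$

For $z\in C$ and $n\ge1$, define $m_n(z)=\delta_n^2c+\delta_n(v_n-z)$ and

$$E_n(z)=D_n+\|\bar z\|^2+\langle\bar z,\,2(v_n-z)+\ell_nc\rangle+\frac{\Gamma_n}{4}\|m_n(z)\|^2-\langle c,m_n(z)\rangle.\tag{3.5}$$

We shall prove that $E_n(z)\le0$ for all $z\in C$.

Fix $n\ge1$. Abbreviate $\sigma=\sigma_n$, $\delta=\delta_n$, $\tau=\tau_n$, and $u=u_{n-1}$, and put

$$m=p_{n-1}-w_{n-1},\qquad j=\delta c-\tau\sigma^2m.$$

From (3.3),

$$p_n=\sigma^2w_{n-1}+\sigma\delta u+\delta v_n+\delta^2c.\tag{3.6}$$

In particular, $p_n-w_n=m_n(u_n)$. Since $\sigma^2+\sigma\delta+\delta=1$, we also have

$$\bar p_n-\sigma^2\bar p_{n-1}=\delta(\sigma\bar u+\bar v_n+j),\qquad
\tau^2(q_n-p_n)=\tau(\sigma\bar u-\bar v_n)-x^\dagger.\tag{3.7}$$

The point $\sigma^2p_{n-1}+(1-\sigma^2)x^\dagger$ lies in $\operatorname{Fix}(T)$. Hence (2.1) gives $\langle q_n-p_n,\bar p_n-\sigma^2\bar p_{n-1}\rangle\ge0$. By (3.7), this says that

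$$D_n-\sigma^2D_{n-1}\le\langle\sigma\bar u-\bar v_n,\ \sigma\bar u+\bar v_n+j\rangle.\tag{3.8}$$

Now take $z\in C$, and put $d=v_n-z$ and $m'=m_n(z)$. Substituting $\bar v_n=\bar z+d$ in (3.8) yields

$$D_n+\|\bar z\|^2+2\langle\bar z,d\rangle+\langle d,d+j\rangle
\le\sigma^2\big(D_{n-1}+\|\bar u\|^2\big)+\langle\sigma\bar u-\bar z,j\rangle,\tag{3.9}$$

where

$$\begin{aligned}
\langle d,d+j\rangle&=\tau^2\langle m'-\delta^2c,\ m'-\sigma^2m\rangle\\
&=\tau^2\|m'\|^2-\tau^2\sigma^2\langle m',m\rangle-\langle c,m'\rangle+\sigma^2\langle c,m\rangle.
\end{aligned}\tag{3.10}$$

For $n=1$ we have $\sigma=0$, $\tau=1$, $j=c$, and $\Gamma_1=4$. In that case (3.9) is precisely $E_1(z)\le0$.

Next let $n\ge2$, so that $m=m_{n-1}(u)$. Young's inequality and Lemma 2.1(i) give

$$\tau^2\sigma^2\langle m',m\rangle\le\frac{\sigma^2\Gamma_{n-1}}{4}\|m\|^2+\frac{\tau^4\sigma^2}{\Gamma_{n-1}}\|m'\|^2,
\qquad \tau^2-\frac{\tau^4\sigma^2}{\Gamma_{n-1}}=\frac{\Gamma_n}{4}.$$

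Combining these with (3.9) and (3.10), we obtain

$$\begin{aligned}
E_n(z)\le{}&\sigma^2E_{n-1}(u)-\sigma^2\langle\bar u,\,2(v_{n-1}-u)+\ell_{n-1}c\rangle\\
&+\ell_n\langle\bar z,c\rangle+\langle\sigma\bar u-\bar z,j\rangle.
\end{aligned}\tag{3.11}$$

Put $\nu=v_{n-1}+\eta_{n-1}c-u$. By (3.1) and (3.2),

$$2(v_{n-1}-u)+\ell_{n-1}c=2\nu+\frac{\ell_n}{\sigma}c,\qquad j=\ell_nc-r_{n-1}\nu.$$

On substitution, the inner products with $c$ displayed in (3.11) cancel. Since $r_{n-1}\delta=\sigma^2\delta_{n-1}$, what remains is

$$E_n(z)\le\sigma^2E_{n-1}(u)+r_{n-1}\langle\nu,z-u\rangle+\sigma^2(2-\delta_{n-1})\langle\nu,x^\dagger-u\rangle.\tag{3.12}$$

Both inner products are nonpositive by (2.1), because $u=P_C(u+\nu)$ and $z,x^\dagger\in C$. Thus $E_n\le0$ on $C$ by induction.

Finally, take $z=x_n$ in (3.5). The third term is nonnegative by (2.1), and the last two terms have sum at least $-\rho^2/\Gamma_n$. As $D_n\ge0$, it follows that $\|x_n-x^\dagger\|^2\le\rho^2/\Gamma_n$. □

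Next we show that the first bound in (3.4) cannot be improved for any $n$.

**Theorem 3.2.** *Let $C$ be a closed half-space with $\rho=d(0,C)>0$, and let $N\ge1$.*

(i) *Suppose that $\dim H\ge2N+3$, and let $\varepsilon>0$. For every deterministic method with $N$ calls there is a nonempty polyhedron $F\subset C$ such that, for $T=P_F|_C$,*

$$\|\hat x-x^\dagger\|\ge\frac{\rho}{\sqrt{\Gamma_N+4N\varepsilon}},\qquad \|x^\dagger\|^2\le\Big(1+\frac1\varepsilon\Big)\rho^2.\tag{3.13}$$

(ii) *Suppose that $\dim H=\infty$, and let $\kappa<\rho/\sqrt{\Gamma_N}$ and $0<\pi_0<1$. Consider a randomized method that works in $N$ rounds and makes any finite number of simultaneous calls in each round. There is a nonempty polyhedron $F\subset C$ such that, for $T=P_F|_C$, we have $\|\hat x-x^\dagger\|>\kappa$ with probability at least $1-\pi_0$.*

*Proof.* By scaling, we may assume that $C=\{x:\langle e_0,x\rangle\ge1\}$, where $\|e_0\|=1$. We construct a polyhedron whose constraints can be discovered from within $C$ only one at a time.

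*Step 1: the coefficients.* Let $\lambda_k$ be as in Lemma 2.1, and put $\zeta_k=1-\lambda_k$. For $0\le k\le N$, put $\Lambda_k=\lambda_{k+1}\cdots\lambda_N$, with $\Lambda_N=1$. Define positive numbers by

$$y_1=\frac{\varepsilon}{\Lambda_0},\qquad \lambda_ky_{k+1}=y_k+\frac1{\zeta_k\Lambda_k},\quad1\le k\le N.\tag{3.14}$$

The numbers $Z_k=\Lambda_ky_{k+1}$ satisfy $Z_0=\varepsilon$ and

$$Z_k=\frac{Z_{k-1}}{\lambda_k^2}+\frac1{\lambda_k\zeta_k}.$$

This is the recursion of Lemma 2.1(ii), so $Z_N=\Gamma_N+\varepsilon\Lambda_0^{-2}$. Since $\tau_k\ge k$,

$$\Lambda_0^2\ge\prod_{k=1}^N\Big(1-\frac1{2k}\Big)^2\ge\frac14\prod_{k=2}^N\Big(1-\frac1k\Big)=\frac1{4N}.$$

Consequently,

$$y_{N+1}\le\Gamma_N+4N\varepsilon.\tag{3.15}$$

For $1\le k\le N$, put

$$\xi_k=\frac{y_k}{y_{k+1}},\qquad\theta_k=\frac1{\zeta_k\Lambda_ky_{k+1}},\qquad s_k=\sqrt{\frac{\zeta_k}{\xi_k}},$$

and put $s_{N+1}=y_{N+1}^{-1/2}$. Then, for $1\le k\le N$,

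$$\theta_k+\xi_k+\zeta_k=1,\qquad\xi_ks_k^2=\zeta_k,\qquad\theta_k\Lambda_ks_k^2=\frac1{y_k}.\tag{3.16}$$

*Step 2: the polyhedron.* Given an orthonormal system $e_0,e_1,\dots,e_{N+1}$, set $a_0=b_1=e_0$ and

$$\begin{aligned}
a_k&=b_k+s_ke_k, &&1\le k\le N+1,\\
b_{k+1}&=\theta_ka_k+\xi_kb_k+\zeta_ke_0, &&1\le k\le N.
\end{aligned}\tag{3.17}$$

Put $x^*=a_{N+1}$. Then $a_k\in\operatorname{span}\{e_0,\dots,e_k\}$ and $\langle e_0,a_k\rangle=1$ for every $k$. Since $b_{k+1}=\lambda_kb_k+\theta_ks_ke_k+\zeta_ke_0$, we have $\langle e_k,x^*\rangle=\theta_ks_k\Lambda_k$ for $1\le k\le N$. Also $\langle e_{N+1},x^*\rangle=s_{N+1}$. Hence

$$s_k\langle e_k,x^*\rangle=\frac1{y_k},\quad1\le k\le N+1.\tag{3.18}$$

For $1\le k\le N$,

$$\langle e_k,x^*\rangle^2=\frac{\theta_k\Lambda_k}{y_k}\le\frac{1-\xi_k}{y_k}=\frac1{y_k}-\frac1{y_{k+1}}.$$

Summation gives $\|x^*\|^2\le1+1/y_1\le1+1/\varepsilon$.

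Let $S=\max_ks_k$, and fix a tolerance $\omega\ge0$. Define

$$F_k=\{x:\langle a_i,x-x^*\rangle\ge-2iS\omega,\ 0\le i\le k\},\qquad F=F_{N+1}.\tag{3.19}$$

Then $x^*\in F\subset F_0=C$. The numbers $\langle a_i,x^*\rangle$ do not depend on the choice of the orthonormal system. Thus $F_k$ depends only on $e_0,\dots,e_k$.

For $x^\dagger=P_F0$ we have $\|x^\dagger\|\le\|x^*\|$. Since $a_{N+1}=x^*$, the last constraint gives

$$\|x^\dagger-x^*\|^2=\|x^\dagger\|^2-\|x^*\|^2-2\langle x^*,x^\dagger-x^*\rangle\le4(N+1)S\omega.\tag{3.20}$$

*Step 3: one constraint per call.* Let $1\le k\le N$. We claim that

$$q\in C\ \text{ and }\ |\langle e_i,q\rangle|\le\omega\ \text{ for }k\le i\le N+1
\quad\Longrightarrow\quad P_Fq=P_{F_k}q.\tag{3.21}$$

It suffices to show that $p=P_{F_k}q$ belongs to $F$. Write $p=q+\sum_{i=0}^k\mu_ia_i$ with $\mu_i\ge0$. Because $q\in C$,

$$h:=\langle e_0,p-x^*\rangle=\langle e_0,q\rangle-1+\sum_{i=0}^k\mu_i\ge\mu_k\ge0.$$

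This is the only place where the restriction of calls to $C$ is used. It follows that

$$\langle e_i,p\rangle\le s_ih+\omega\quad(i\ge k),\qquad\langle e_i,p\rangle\ge-\omega\quad(i>k).\tag{3.22}$$

Put $f_i=\langle a_i,p-x^*\rangle$ and $g_i=\langle b_i,p-x^*\rangle$. By (3.18),

$$f_i=g_i+s_i\langle e_i,p\rangle-\frac1{y_i}.\tag{3.23}$$

Suppose that $k\le i\le N$ and $f_i\ge-2iS\omega$, as is the case for $i=k$. Then (3.22) and (3.23) give

$$g_i\ge\frac1{y_i}-s_i^2h-(2i+1)S\omega.$$

By (3.16) and (3.17),

$$g_{i+1}=\theta_if_i+\xi_ig_i+\zeta_ih\ge\frac1{y_{i+1}}-(2i+1)S\omega,$$

since the terms containing $h$ cancel. Applying (3.22) and (3.23) once more, we get $f_{i+1}\ge-2(i+1)S\omega$. By induction $p\in F$, which proves (3.21).

*Step 4: proof of (i).* Take $\omega=0$, so that $x^\dagger=x^*$ by (3.20). When the method calls at $q_k$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $q_1,\dots,q_k$. Return $P_{F_k}q_k$ as the value of both $T$ and $Q$. After the output is produced, choose a unit vector $e_{N+1}$ orthogonal to $e_0,\dots,e_N$, to $q_1,\dots,q_N$, and to $\hat x$. The assumption on the dimension permits these choices.

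By (3.21), all answers agree with $T=P_F|_C$. Moreover,

$$\|\hat x-x^\dagger\|\ge\langle e_{N+1},x^*-\hat x\rangle=y_{N+1}^{-1/2}.$$

Together with (3.15) and the bound on $\|x^*\|$, this proves (i).

*Step 5: proof of (ii).* Choose first $\varepsilon>0$ and then $\omega>0$ so small that

$$y_{N+1}^{-1/2}-\omega-\sqrt{4(N+1)S\omega}>\kappa.\tag{3.24}$$

Fix an infinite orthonormal sequence orthogonal to $e_0$. We select distinct nonrandom members $e_1,\dots,e_{N+1}$ of it in turn.

Suppose that $e_1,\dots,e_{k-1}$ have been selected. Run the method, answering the calls of each round $i<k$ with $P_{F_i}$. This determines the finite random set of points submitted in rounds $1,\dots,k$, where the output is counted as round $N+1$. An orthonormal sequence is weakly null. By dominated convergence, we can therefore choose $e_k$ so that $|\langle e_k,q\rangle|\le\omega$ for all points $q$ of this set, except on an event of probability at most $\pi_0/(N+1)$.

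With probability at least $1-\pi_0$, none of the exceptional events occurs. In that case (3.21) shows that the run is the run on $T=P_F|_C$, and $\|\hat x-x^*\|\ge y_{N+1}^{-1/2}-\omega$. Now (3.20) and (3.24) give the assertion. □

Letting $\varepsilon\to0$ in (3.13) and using Theorem 3.1, we obtain the exact value.

**Corollary 3.3.** *If $C$ is a closed half-space, $N\ge1$, and $\dim H\ge2N+3$, then*

$$\inf\ \sup_T\ \|\hat x-x^\dagger\|=\frac{d(0,C)}{\sqrt{\Gamma_N}},\tag{3.25}$$

*where the infimum is over deterministic methods with $N$ calls. The supremum may be taken either over all nonexpansive self-mappings of $C$ with a fixed point, or only over the mappings $P_F|_C$ with $F\subset C$ a nonempty polyhedron.*

The asymptotic constant does not come from remote fixed points. Taking $\varepsilon=\sqrt N$ in (3.13) gives examples with $\|x^\dagger\|/\rho\to1$ and error at least $(1-o(1))\rho/(\sqrt2N)$. The corollary shows that half-spaces are the worst domains at a given distance from the origin. Other domains can be easier.

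Finally, we compare (1.4) and (1.5) with this optimum.

**Theorem 3.4.** *Let $\dim H\ge2$, and let $C$ be a closed half-space with $\rho=d(0,C)>0$. Each of the following holds for a suitable $T=P_F|_C$, where $F\subset C$ is an intersection of two half-spaces that depends on the given data.*

(i) *Given $x_0\in C$ and $N\ge1$, every point $x$ obtained from $0$ and $x_0$ by convex combinations, projections onto $C$, and at most $N$ evaluations of $T$ satisfies*

$$\|x-x^\dagger\|\ge\frac{2\rho}{3\sqrt{3N}}.\tag{3.26}$$

*This includes the $N$th iterate of (1.5), even if both parameters are chosen adaptively in $[0,1]$ at every step.*

(ii) *Given $\beta,t\in(0,1)$, the solution of (1.4) satisfies*

$$\|x_t-x^\dagger\|\ge\frac{2\rho}{3}\sqrt{\frac{(1-\beta)t}{3\beta}}.\tag{3.27}$$

*Proof.* Normalize $C$ as before. Choose a unit vector $e_1\perp e_0$, with $\langle e_1,x_0\rangle\le0$ in case (i). For $s>0$, put

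$$a=e_0+se_1,\qquad F=\{x\in C:\langle a,x-a\rangle\ge0\}.$$

Then $x^\dagger=a$. For $q\in C$,

$$Tq=q+\frac{\max\{0,\langle a,a-q\rangle\}}{1+s^2}\,a,$$

because this projection onto the second half-space stays in $C$. Write $z=\langle e_1,q\rangle$. Since $\langle a,a-q\rangle\le s^2-sz$, we get

$$\langle e_1,Tq\rangle\le\max\Big\{z,\frac{z+s^3}{1+s^2}\Big\}\le\max\{z,0\}+s^3.\tag{3.28}$$

The projection $P_C$ does not change the $e_1$-coordinate.

In case (i) it follows that $\langle e_1,x\rangle\le Ns^3$, and we take $s^2=1/(3N)$. In case (ii), (1.4) and (3.28) give $\langle e_1,x_t\rangle\le\beta s^3/((1-\beta)t)$, and we take $s^2=(1-\beta)t/(3\beta)$. In both cases the coordinate is at most $s/3$, whereas $\langle e_1,x^\dagger\rangle=s$. □

For comparison, suppose that $0\in C$ and $T=P_F|_C$. Then (1.4) has the solution $x_t=\beta x^\dagger/(\beta+(1-\beta)t)$, whose error is at most $(1-\beta)t\|x^\dagger\|/\beta$. The square root in (3.27) is therefore due to the exclusion of the origin.

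## 4. Applications

Consider the problem of finding the minimum norm solution of

$$\min_{x\in C}\varphi(x),\tag{4.1}$$

where $\varphi$ is convex with a Lipschitz gradient. In [4] it is treated through the mapping $P_C(I-\gamma\nabla\varphi)$, so that gradients are evaluated only at feasible points. This restriction alone can make the problem hard.

**Theorem 4.1.** *Let $C$ be a closed half-space and $\dim H\ge2N+3$, where $N\ge1$. Consider the functions $\varphi=\frac12d(\cdot,F)^2$, with $F\subset C$ nonempty, closed, and convex. Among deterministic methods that evaluate $\varphi$ and $\nabla\varphi$ at $N$ points of $C$, the least worst-case distance from the output to the minimum norm solution of (4.1) is $d(0,C)/\sqrt{\Gamma_N}$.*

*Proof.* The solution set is $F$. We have $\nabla\varphi(q)=q-P_Fq$ and $\varphi(q)=\frac12\|\nabla\varphi(q)\|^2$. Thus an evaluation is equivalent to a call for $T=P_F|_C$, and Corollary 3.3 applies. □

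For these functions, one gradient step from any point gives an exact minimizer. One gradient at the origin would give the minimum norm minimizer.

The result also extends to Tikhonov regularization. For a proper lower semicontinuous convex function $\varphi$ and $s>0$, let $\operatorname{prox}_{s\varphi}q$ denote the minimizer of $s\varphi+\frac12\|\cdot-q\|^2$.

**Theorem 4.2.** *Let $\varphi$ be proper, lower semicontinuous, and convex, with $\operatorname{dom}\varphi\subset C$. Let $x^\varphi$ minimize $\varphi+\frac12\|\cdot\|^2$.*

(i) *If $Qq_n$ is replaced in (3.3) by $\operatorname{prox}_{\delta_n^2\varphi}q_n$, then $\|x_n-x^\varphi\|\le d(0,C)/\sqrt{\Gamma_n}$ for all $n\ge1$.*

(ii) *Suppose that $C$ is a closed half-space and $\dim H\ge2N+3$. No deterministic method using $N$ proximal evaluations at points of $C$, with arbitrary step sizes, has a smaller worst-case error over this class.*

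*Proof.* Repeat the proof of Theorem 3.1 with $x^\varphi$ in place of $x^\dagger$, with $p_n=\operatorname{prox}_{\delta_n^2\varphi}q_n$, and with

$$D_n=\varphi(p_n)-\varphi(x^\varphi)+\langle x^\varphi,\bar p_n\rangle.$$

We have $x^\varphi\in C$, and $D_n\ge0$ because $-x^\varphi\in\partial\varphi(x^\varphi)$. Since $\tau^2(q_n-p_n)\in\partial\varphi(p_n)$,

$$\varphi(p_n)-\sigma^2\varphi(p_{n-1})-(1-\sigma^2)\varphi(x^\varphi)\le\tau^2\langle q_n-p_n,\bar p_n-\sigma^2\bar p_{n-1}\rangle.$$

By (3.7), this is (3.8). The rest of the proof is unchanged, which gives (i). For (ii), take $\varphi$ to be the indicator function of the polyhedron in Theorem 3.2(i), and let $\varepsilon\to0$. □

Lastly, let $A$ be a bounded linear operator from $H$ to a Hilbert space. Suppose that the set $S_b$ of minimizers of $\|Ax-b\|$ over $C$ is nonempty. Its element of minimum norm is the value $A_C^\dagger b$ of the constrained pseudoinverse. Applying Theorem 3.1 with $Q=P_{S_b}|_C$ gives

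$$\|x_n-A_C^\dagger b\|\le\frac{d(0,C)}{\sqrt2\,n}.\tag{4.2}$$

Thus $n$ exact computations of the least-squares solution nearest to a feasible point give an error bound independent of $A$ and $b$. We do not claim that (4.2) is optimal for this smaller class.

## References

[1] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[4] X. Yang, Y.-C. Liou, and Y. Yao, "Finding minimum norm fixed point of nonexpansive mappings and applications," *Mathematical Problems in Engineering*, vol. 2011, Article ID 106450, 2011.

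[5] Y.-L. Cui and X. Liu, "Notes on Browder's and Halpern's methods for nonexpansive mappings," *Fixed Point Theory*, vol. 10, pp. 89–98, 2009.

[6] Y. Yao and H.-K. Xu, "Iterative methods for finding minimum-norm fixed points of nonexpansive mappings with applications," *Optimization*, vol. 60, pp. 645–658, 2011.

[7] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," arXiv:1506.05127, 2015.

[8] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[9] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the International Conference on Machine Learning*, 2022.

[10] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

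[11] A. Chambolle and T. Pock, "A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions," *SMAI Journal of Computational Mathematics*, vol. 1, pp. 29–54, 2015.

[12] Yu. Nesterov, "Excessive gap technique in nonsmooth convex minimization," *SIAM Journal on Optimization*, vol. 16, pp. 235–249, 2005.

[13] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Mathematical Programming*, vol. 159, pp. 81–107, 2016.

[14] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Mathematical Programming*, vol. 199, pp. 557–594, 2023.

[15] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," preprint, 2026.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

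[17] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, Article 101590, 2022.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.
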